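# Attainability and Optimal Improvement Rate of the Lehmann-Unbiased Barankin-Type Bound for Isotropic Models on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lehmann-unbiased constrained Barankin-type bound (LU-CBTB) of Nitzan, Routtenberg, and Tabrikian is a mean-squared-error (MSE) lower bound built from $P$ test points. Its equality condition involves the true parameter, so it does not reveal whether a realizable estimator can reach the bound. We settle this question for a unit-norm parameter in $\mathbb R^M$ with identity weighting. We consider all models that are invariant under the orthogonal group, have positive densities with square-integrable likelihood ratios, and have minimax MSE $m=\tanh^2t<1$. In every such model, the worst-case MSE of any estimator exceeds the LU-CBTB by a positive term that depends only on $M$, $t$, and $P$. As $P\to\infty$, the largest such term is $e^{-2tP+O(\log P)}$ on the circle and $\exp(-\Theta(P^{1/(M-1)}))$ in general. With unlimited test points, one estimator attains the bound at all parameter values in exactly one model for each $M$ and $t$, up to sufficiency. On the circle, the noise in this model has the wrapped hyperbolic secant law. In particular, the bound is not attained for a direct observation in white Gaussian noise, or with two or more independent and identically distributed snapshots. For rank-one projectors of size at least three, it is not attained in any invariant model satisfying the analogous conditions.

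## I. Introduction

Under nonlinear parametric constraints, mean-unbiasedness is often too much to ask of an estimator. The constrained Cramér–Rao and Barankin-type bounds of Gorman and Hero [2] rely on it. However, on a compact constrained set with mutually absolutely continuous distributions, no estimator taking values in the set is mean-unbiased [3]. Nitzan, Routtenberg, and Tabrikian replaced it by C-unbiasedness, the first-order form of Lehmann's condition [4]. They obtained a Cramér–Rao-type bound [5] and then the LU-CBTB [1], which is at least as tight. Related bounds for estimators that must lie on a circle or a sphere appear in [6], [7].

A basic question about any lower bound is when it is attained. For the classical Cramér–Rao bound, the answer is an exponential family [8]. Barankin-type bounds with unlimited test points are attained at one parameter value by a locally best estimator [9], [10], but that estimator is tuned to the true value. The equality condition of [1] has the same limitation.

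For mean-unbiased estimation, the existence of one estimator that is best at all parameter values has been studied extensively [11]–[13]. Completeness of the model suffices, by the Lehmann–Scheffé theorem, which was recently extended to Lehmann-unbiasedness under Bregman losses [14]. Work on the limitations of Barankin-type bounds has concentrated on cases where they diverge [15], [16]. To our knowledge, no characterization of attainability is available for C-unbiasedness under a nonlinear constraint.

This paper gives such a characterization for isotropic models under a norm constraint, as specified by Conditions C.1–C.3 below. The results are as follows.

1. As a bound on the worst-case MSE, and on the MSE of equivariant estimators, the LU-CBTB with $P$ test points can be raised by a term that depends on the model only through its dimension and minimax MSE (Theorem 1).
2. With unlimited test points, the bound is attained at all parameter values by one estimator in exactly one one-parameter family of models (Theorem 3). Completeness does not suffice (Corollary 4).
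3. For rank-one projectors of size at least three, there is no such family (Theorem 5).
4. The attaining family shows that the term in Theorem 1 has the optimal exponential rate on the circle, and the optimal order of the exponent in every dimension (Theorem 6 and Corollary 7).

As in [1], estimators are not required to satisfy the constraint. The direction-of-arrival example of [1] has nuisance parameters and only finitely many rotational symmetries, and is outside our scope.

We write $\mathrm E_\theta$ for expectation under the parameter $\theta$, and $\|\cdot\|$ for the Euclidean norm. The letter $C$ denotes positive constants that depend only on $M$ and $t$ and may change from line to line.

Section II sets up the problem. Section III states the lower bound and the attainability results, and Section IV analyzes the extremal example. Section V concludes, and the appendices contain the proofs.

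## II. Constrained Estimation Problem

### A. Isotropic model

Let $\Theta=\{\theta\in\mathbb R^M:\|\theta\|=1\}$, $M\ge2$, and let $\sigma$ be the uniform probability measure on $\Theta$. The observation $x$ lies in an arbitrary measurable space. It has law $P_\theta$ and density $f(x;\theta)$. The risk of an $\mathbb R^M$-valued estimator $h$ is $\mathrm{MSE}_h(\theta)=\mathrm E_\theta\|h-\theta\|^2$. We assume:

**C.1)** The density is jointly measurable and positive, and each ratio $f(x;\eta)/f(x;\theta)$ has a finite second moment under $P_\theta$.

**C.2)** For every orthogonal matrix $R$, some bimeasurable bijection of the observation space carries $P_\theta$ to $P_{R\theta}$ for all $\theta$.

These conditions cover, for example, any number of observations of a unit vector in white Gaussian noise. They also cover estimation of the phase of a known complex signal in such noise.

Define the posterior mean under the uniform prior,
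$$
g(x)=\frac{1}{\bar f(x)}\int\theta f(x;\theta)\,d\sigma(\theta),\qquad \bar f(x)=\int f(x;\theta)\,d\sigma(\theta).
$$
By C.2, the law of $g$ is *equivariant*: its law under $R\theta$ is the law of $Rg$ under $\theta$. Hence its MSE is a constant $m$. Since $g$ is the unique Bayes estimator and has constant risk, $m$ is the minimax MSE, and $g$ is the only estimator whose MSE is at most $m$ everywhere. Symmetry and conditioning on $x$ give
$$
\mathrm E_\theta\|g\|^2=1-m,\qquad \mathrm E_\theta g=(1-m)\theta. \tag{1}
$$
Since $\|g\|<1$, we have $m>0$. We exclude the case $g=0$:

**C.3)** $m<1$.

We can therefore define $t>0$ and $\rho\in(0,1)$ by
$$
m=\tanh^2t,\qquad \rho=1/\cosh t=\sqrt{1-m}.
$$

### B. Background: C-unbiasedness and the LU-CBTB

Let the columns of $U(\theta)$ be an orthonormal basis of the tangent space at $\theta$. An estimator $h$ is C-unbiased at $\theta$ if $U^T(\theta)\mathrm E_\theta[h-\theta]=0$ [5]. On the sphere, this says that $\mathrm E_\theta h$ is a multiple of $\theta$. Lehmann's original definition requires the multiple to be nonnegative. By (1), $g$ satisfies both definitions at every $\theta$.

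Fix the true value $\theta_0$ and test points $\Pi=(\theta_1,\ldots,\theta_P)\in\Theta^P$. Put $\langle h,k\rangle=\mathrm E_{\theta_0}[h^Tk]$, with norm $\|\cdot\|_0$. Let $Z_\Pi$ be the space of estimators of finite norm that are C-unbiased at $\theta_0,\ldots,\theta_P$. It is the orthogonal complement of the columns of
$$
U(\theta_p)\,\frac{f(x;\theta_p)}{f(x;\theta_0)},\qquad p=0,\ldots,P.
$$
The matrix $\mathbf D$ in [1, Theorem 2] is the Gram matrix of these columns, and the vector in that theorem lists their inner products with $-\theta_0$. The LU-CBTB for fixed test points is therefore the squared distance
$$
B(\Pi)=\min_{h\in Z_\Pi}\|h-\theta_0\|_0^2 .
$$
Let $B_P=\sup_{\Pi\in\Theta^P}B(\Pi)$ and $B_\infty=\sup_PB_P$. By C.2, neither depends on $\theta_0$.

Let $h_\Pi$ be the minimizer. Since $g\in Z_\Pi$, we have $m-B(\Pi)=\|g-h_\Pi\|_0^2$, and $g-h_\Pi$ is the projection of $g-\theta_0$ onto $Z_\Pi$. Thus $B_\infty\le m$ and
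$$
\sqrt{m-B(\Pi)}=\max\{\langle g-\theta_0,h\rangle:\ h\in Z_\Pi,\ \|h\|_0\le1\}. \tag{2}
$$

As $\Pi$ grows, the projections onto $Z_\Pi$ converge to the projection onto the intersection of these spaces. Hence, as in [9], [10], $B_\infty$ is the smallest MSE at $\theta_0$ of a uniformly C-unbiased estimator. Together with the minimax property of $g$, this makes the following statements equivalent:

- one estimator has MSE equal to $B_\infty$ at every $\theta$;
- a uniformly best C-unbiased estimator exists;
- $B_\infty=m$.

When they hold, we say that the LU-CBTB is *uniformly attained*.

### C. Spherical harmonics

We use standard facts from [17], [18]. Let $H_\ell$ be the space of spherical harmonics of degree $\ell$. Its dimension is $N_\ell\le C(\ell+1)^{M-2}$, and the spherical Laplacian acts on it as $-\lambda_\ell$, where $\lambda_\ell=\ell(\ell+M-2)$. Every $Y\in H_\ell$ satisfies
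$$
\sup|Y|\le\sqrt{N_\ell}\,\|Y\|_{L^2(\sigma)}. \tag{3}
$$

Let $G_\ell$ be the associated Gegenbauer polynomial, normalized by $G_\ell(1)=1$. For $\ell\ge1$,
$$
zG_\ell=a_\ell G_{\ell+1}+b_\ell G_{\ell-1},\qquad (1-z^2)G_\ell'=\ell(G_{\ell-1}-zG_\ell), \tag{4}
$$
where $b_\ell=\ell/(2\ell+M-2)\le1/2$ and $a_\ell=1-b_\ell$. If a random unit vector $u$ has an equivariant law, the Funk–Hecke formula gives
$$
\mathrm E_\theta Y(u)=c_\ell Y(\theta)\quad(Y\in H_\ell),\qquad c_\ell=\mathrm E_\theta G_\ell(u^T\theta). \tag{5}
$$
We also use Bernstein's inequality: along a great circle, the derivative of a polynomial of degree $L$ is at most $L$ times its supremum norm.

Finally, put $\gamma_\ell=G_\ell(\cosh t)$. Laplace's integral states that $\gamma_\ell=\mathrm E(\cosh t+\xi\sinh t)^\ell$, where $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{M-1}$. Restricting to $\xi\ge1-1/(2\ell)$ for the lower estimate, we obtain
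$$
C^{-1}\ell^{-C}e^{t\ell}\le\gamma_\ell\le e^{t\ell},\qquad \ell\ge1. \tag{6}
$$

## III. Tightness of the LU-CBTB

### A. An improved lower bound

Let $K(P)$ be the least integer $K$ such that $N_0+\cdots+N_K>P$. Then $K(P)=\lceil P/2\rceil$ for $M=2$, and $K(P)\le CP^{1/(M-1)}$ in general.

**Theorem 1.** *Under C.1–C.3, every estimator $h$ and every $P\ge1$ satisfy*
$$
\sup_\theta\mathrm{MSE}_h(\theta)\ \ge\ m\ \ge\ B_P+C^{-1}P^{-C}e^{-4tK(P)}, \tag{7}
$$
*where $C$ depends only on $M$ and $t$. In addition,*
$$
m\ge B_\infty+\operatorname{Var}\big(\|g\|^2\big). \tag{8}
$$

*Proof:* See Appendix B.

No unbiasedness is assumed of $h$. An estimator with an equivariant law has constant MSE, so for it the bound holds at every $\theta$. This includes the constrained maximum likelihood (CML) estimator whenever that estimator is equivariant. The added term in (7) depends on $m$ through $t$, so (7) is a relation between $m$ and $B_P$ that holds throughout the class of models.

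### B. Attainability

Define
$$
f_t(z)=\sum_{\ell=0}^\infty N_\ell\,\frac{G_\ell(z)}{G_\ell(\cosh t)},\qquad -1\le z\le1. \tag{9}
$$

**Proposition 2.** *The function $f_t$ is continuous, positive, and strictly increasing. The function $u\mapsto f_t(u^T\theta)$ is a probability density with respect to $\sigma$, and its coefficients in (5) are $c_\ell=1/\gamma_\ell$.*

*Proof:* See Appendix A.

**Theorem 3.** *Under C.1–C.3, the LU-CBTB is uniformly attained if and only if the model has a sufficient statistic $u\in\Theta$ with density $f_t(u^T\theta)$. In that case, the unique attaining estimator is $u/\cosh t$.*

*Proof:* See Appendix C.

The same models are the only ones under C.1–C.3 with a uniformly best estimator under Lehmann's original definition. Appendix C proves this as well.

**Corollary 4.** *We have $B_\infty<m$, so that no uniformly best C-unbiased estimator exists, in each of the following cases:*

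*(a) $x=\theta+n$, where $n$ is white Gaussian noise of any known positive variance;*

*(b) $x$ is one von Mises–Fisher observation with any known positive concentration;*

*(c) $x$ consists of $N\ge2$ independent observations from one model satisfying C.1–C.3.*

*Proof:* See Appendix C.

The family in (b) is complete, because all its coefficients in (5) are positive. The Lehmann–Scheffé theorem therefore does not extend to C-unbiasedness.

### C. Rank-one projector constraints

A unit vector that is identifiable only up to sign or phase is represented by its projector. Let $\Theta=\{vv^H:\|v\|=1\}$, with $v\in\mathbb R^n$ or $v\in\mathbb C^n$. Estimators are real symmetric or Hermitian matrices, respectively, and the error is measured in the Frobenius norm. In C.2, the orthogonal or unitary group now acts by conjugation. The posterior mean $g$, its MSE $m$, and the bound $B_\infty$ are defined as before.

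**Theorem 5.** *Let $n\ge3$. Assume C.1 and C.2 for the projector constraint, and assume that $g$ is not almost surely equal to $I/n$. Then $B_\infty<m$.*

*Proof:* See Appendix D.

For $n=2$, the constrained set is a circle or a two-dimensional sphere, and Theorem 3 supplies attaining models. The restriction $n\ge3$ is thus necessary.

## IV. Example: Direction Estimation in Hyperbolic-Secant-Type Noise

### A. Model and estimators

Let $x\in\Theta$ have density $f_t(x^T\theta)$. For $M=2$ we have $\gamma_\ell=\cosh(\ell t)$. By Poisson summation, the angle $\omega$ between $x$ and $\theta$ then has the wrapped hyperbolic secant density
$$
\frac{f_t(\cos\omega)}{2\pi}=\frac1{2t}\sum_{k\in\mathbb Z}\operatorname{sech}\frac{\pi(\omega+2\pi k)}{2t}.
$$
In any dimension, $x$ can be generated by a spherical Brownian motion started at $\theta$. The motion is stopped when an independent Brownian motion in $(M-1)$-dimensional hyperbolic space first reaches distance $t$ from its starting point (Appendix A).

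By Proposition 2, C.1 and C.2 hold and $g=\rho x$. The minimax MSE is therefore $\tanh^2t$, in agreement with our notation. The CML estimator is $x$, since $f_t$ is increasing. No coefficient $1/\gamma_\ell$ vanishes, so $x/\rho$ is the only mean-unbiased estimator with finite MSE. The MSEs of $\rho x$, $x$, and $x/\rho$ are, in this order,
$$
\tanh^2t\ <\ 2(1-\operatorname{sech}t)\ <\ \sinh^2t .
$$

### B. Performance bounds

**Theorem 6.** *In the model with density $f_t(x^T\theta)$, for all $P\ge1$,*
$$
\tanh^2t-B_P\le
\begin{cases}
CP^Ce^{-2tP},&M=2,\\[2pt]
C\exp\!\big(-P^{1/(M-1)}/C\big),&M\ge3.
\end{cases}
$$
*In particular, $B_\infty=\tanh^2t$.*

*Proof:* See Appendix E.

Let $\Delta_P$ be the infimum of $m-B_P$ over all models that satisfy C.1–C.3 with given $M$ and $t$. This is the largest term that can be added to $B_P$ in (7). Theorems 1 and 6 give the following.

**Corollary 7.** *For fixed $M$ and $t$, $\Delta_P>0$ for every $P$. As $P\to\infty$, the quantity $-\log\Delta_P$ lies between two positive multiples of $P^{1/(M-1)}$. For $M=2$,*
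$$
\Delta_P=e^{-2tP+O(\log P)}.
$$

## V. Conclusion

For isotropic models satisfying C.1–C.3, the LU-CBTB with finitely many test points always lies strictly below the minimax MSE, and we have determined the rate at which the smallest possible gap decays. With unlimited test points, the gap closes only for the family (9). For rank-one projectors of size at least three, it never closes under the analogous conditions. The constant in the exponent for $M\ge3$ remains open, as do models with nuisance parameters or less symmetry.

## Appendix A: Proof of Proposition 2 and an Auxiliary Functional

### 1) The density

Let
$$
k_s(z)=\sum_\ell N_\ell e^{-\lambda_\ell s}G_\ell(z),\qquad s>0,
$$
be the heat kernel of $\Theta$, which is positive. Termwise differentiation gives the known identity $k_s'=Me^{-(M-1)s}\tilde k_s$, where $\tilde k_s$ is the heat kernel of the unit sphere in $\mathbb R^{M+2}$ (see, e.g., [19]). Hence $k_s'>0$ on $[-1,1]$.

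Consider Brownian motion generated by the Laplacian on $(M-1)$-dimensional hyperbolic space, which is the real line if $M=2$. Its radial generator is $\partial_y^2+(M-2)\coth y\,\partial_y$. By the Gegenbauer differential equation, $\chi_\ell(y)=G_\ell(\cosh y)$ satisfies
$$
\big(\sinh^{M-2}y\;\chi_\ell'\big)'=\lambda_\ell\sinh^{M-2}y\;\chi_\ell . \tag{10}
$$
Let $\tau_y$ be the exit time from the ball of radius $t$, starting at radius $y<t$. It is almost surely positive and finite. By (10) and optional stopping,
$$
\mathrm E\,e^{-\lambda_\ell\tau_y}=\chi_\ell(y)/\gamma_\ell . \tag{11}
$$
The series (9) converges absolutely and uniformly by (6). Thus (11) gives $f_t=\mathrm E\,k_{\tau_0}$, and all assertions of Proposition 2 follow. ∎

Randomly stopped spherical Brownian motion was used earlier by Hartman and Watson [20], to represent the von Mises–Fisher law.

### 2) The functional $\Phi$

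From now on, $z=\theta_0^T\theta$. For a vector field $F$, let $F_{\tan}=F-\theta\theta^TF$. The symbols $\nabla_S$ and $\operatorname{div}$ denote the spherical gradient and divergence.

For $\ell\ge1$, put $Y_\ell(\theta)=G_\ell(z)$ and
$$
Y_\ell^+=a_\ell Y_\ell\theta-\frac{b_\ell}{\ell}\nabla_SY_\ell,\qquad
Y_\ell^-=b_\ell Y_\ell\theta+\frac{b_\ell}{\ell}\nabla_SY_\ell .
$$
The entries of $Y_\ell^\pm$ belong to $H_{\ell\pm1}$. To see this, extend $Y_\ell$ as a homogeneous harmonic polynomial. Then $Y_\ell^-=\nabla Y_\ell/(2\ell+M-2)$ and $Y_\ell^+=Y_\ell\theta-\|\theta\|^2Y_\ell^-$, and both are harmonic. Since $|Y_\ell|\le1$ and $\|\nabla_SY_\ell\|\le\ell$,
$$
Y_\ell^++Y_\ell^-=Y_\ell\theta,\quad \theta^TY_\ell^+=a_\ell Y_\ell,\quad \theta^TY_\ell^-=b_\ell Y_\ell,\quad \|Y_\ell^\pm\|\le1. \tag{12}
$$

Let $F=\sum_\ell F_\ell$ be a polynomial vector field, where $F_\ell$ has entries in $H_\ell$. Then $\theta^TF_\ell=F_{\ell,+}+F_{\ell,-}$, with $F_{\ell,\pm}\in H_{\ell\pm1}$ and $F_{0,-}=0$. Suppose that $u$ satisfies (5), with $c_\ell\ne0$ up to the degree of $F$. The estimator
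$$
h_F=\sum_\ell F_\ell(u)/c_\ell
$$
has mean $F(\theta)$. Another application of (5) gives $\langle\rho u-\theta_0,h_F\rangle=\Phi_c(F)$, where
$$
\Phi_c(F)=\sum_{\ell\ge0}\Big(\rho\frac{c_{\ell+1}}{c_\ell}-1\Big)F_{\ell,+}(\theta_0)+\sum_{\ell\ge1}\Big(\rho\frac{c_{\ell-1}}{c_\ell}-1\Big)F_{\ell,-}(\theta_0). \tag{13}
$$
We write $\Phi$ for this functional when $c_\ell=1/\gamma_\ell$.

**Lemma 8.** *For every polynomial field $F$ of degree at most $L$, where $L\ge1$,*
$$
|\Phi(F)|\le CL\sup\|F_{\tan}\|. \tag{14}
$$
*For every polynomial $q$ that is nonnegative on $\Theta$,*
$$
\Phi\big(q\,(z\theta-\theta_0)\big)\ge C^{-1}\int(1-z^2)\,q\,d\sigma. \tag{15}
$$

*Proof:* Define a finite, nonzero, positive measure on $(0,\infty)$ by
$$
\nu(\cdot)=\tanh t\int_0^t\Big(\frac{\sinh y}{\sinh t}\Big)^{M-2}\Pr(\tau_y\in\cdot)\,dy .
$$
We claim that
$$
\Phi(F)=\iint k_s(z)\operatorname{div}F_{\tan}\,d\sigma\,d\nu(s). \tag{16}
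$$
Both sides are unchanged when $F(\theta)$ is replaced by $R^TF(R\theta)$, for any orthogonal $R$ that fixes $\theta_0$. Averaging over these $R$ reduces $F$ to the form $p_1(z)\theta+p_2(z)\theta_0$, with polynomials $p_1,p_2$. Such fields are spanned by $\theta$, the fields $Y_\ell\theta$, and the fields $\nabla_SY_\ell$. It suffices to check (16) on these.

On $\theta$ and $Y_\ell\theta$, the right side of (16) vanishes. The left side vanishes as well: $\Phi(\theta)=\rho\gamma_1-1=0$, and by (4), (12), and (13),
$$
\Phi(Y_\ell\theta)=\rho\,\frac{a_\ell\gamma_{\ell+1}+b_\ell\gamma_{\ell-1}}{\gamma_\ell}-1=0 .
$$
It follows that
$$
\Phi(\nabla_SY_\ell)=\frac{\ell}{b_\ell}\Phi(Y_\ell^-)=\ell\Big(\rho\frac{\gamma_{\ell-1}}{\gamma_\ell}-1\Big)=-\tanh t\;\frac{\chi_\ell'(t)}{\gamma_\ell},
$$
where the last step uses the second identity in (4). Integrating (10) over $[0,t]$ and applying (11) turns this into $-\lambda_\ell\int e^{-\lambda_\ell s}d\nu(s)$. That is the right side of (16) for $F=\nabla_SY_\ell$, so the claim holds.

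The field $F_{\tan}$ has degree at most $L+2$, and $k_s$ is a probability density. Hence (16) and Bernstein's inequality give (14).

For $F=q(z\theta-\theta_0)$, integration by parts turns the inner integral in (16) into $\int k_s'(z)(1-z^2)q\,d\sigma\ge0$. Restrict $s$ to a compact interval of positive $\nu$-measure. On that interval $k_s'$ is bounded below by a positive constant, which gives (15). ∎

## Appendix B: Proof of Theorem 1

Fix $\Pi$ and put $\varepsilon=\sqrt{m-B(\Pi)}$. We show that a small $\varepsilon$ forces the low-order coefficients of the model to be close to those of (9). We then construct an estimator that the test points do not constrain.

### 1) The norm of $g$ is nearly constant

The law of $V=\|g\|^2-\rho^2$ does not depend on $\theta$, and its mean is zero. Hence $V\theta_0$ is uniformly C-unbiased. (Ancillary statistics serve a similar purpose in [13].) The quantity $\mathrm E_\theta[Vg^T\theta]$ is constant in $\theta$. Averaging it over $\theta$ and conditioning on $x$ gives
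$$
\langle g-\theta_0,V\theta_0\rangle=\mathrm E[V\|g\|^2]=\mathrm EV^2 .
$$
By (2), $\mathrm EV^2\le\varepsilon^2$. Since $\Pi$ is arbitrary, this proves (8).

Append an independent uniform unit vector to the observation. This changes neither $g$ nor the likelihood ratios. Let $u=g/\|g\|$ when $g\ne0$, and let $u$ be the appended vector otherwise. Then $u$ has an equivariant law, with coefficients $c_\ell$ as in (5), and $\|g-\rho u\|\le|V|/\rho$. With $\delta=2\varepsilon/\rho$, (2) yields
$$
|\langle\rho u-\theta_0,h\rangle|\le\delta\|h\|_0,\qquad h\in Z_\Pi . \tag{17}
$$

### 2) The coefficients are nearly determined

Taking $h=u$ in (17) gives $|c_1-\rho|\le\delta$. For $\ell\ge1$, take
$$
h=c_{\ell-1}Y_\ell^+(u)+c_{\ell+1}Y_\ell^-(u).
$$
Its mean is $c_{\ell-1}c_{\ell+1}Y_\ell(\theta)\theta$, so it is uniformly C-unbiased. By (12) and (17),
$$
\big|\rho c_\ell(a_\ell c_{\ell-1}+b_\ell c_{\ell+1})-c_{\ell-1}c_{\ell+1}\big|\le\delta\big(|c_{\ell-1}|+|c_{\ell+1}|\big). \tag{18}
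$$

Put $r_\ell^*=\gamma_{\ell-1}/\gamma_\ell$. By (4), $r_1^*=\rho$ and $r_{\ell+1}^*=\phi_\ell(r_\ell^*)$, where
$$
\phi_\ell(r)=\frac{\rho a_\ell}{1-\rho b_\ell r}.
$$
For $r\in[0,1]$, the denominator lies in $[a_\ell,1]$, and $a_\ell\ge1/2\ge b_\ell$. Hence $\phi_\ell$ maps $[0,1]$ into $[\rho/2,\rho]$ with Lipschitz constant at most $\rho^2$. In particular, $r_\ell^*\in[\rho/2,\rho]$ and $\gamma_{\ell-1}\le\rho\gamma_\ell$.

**Lemma 9.** *Let $A=16/(1-\rho^2)$, and suppose that $A\delta\gamma_L\le\rho(1-\rho)/4$. Then, for $1\le\ell\le L$, the ratio $r_\ell=c_\ell/c_{\ell-1}$ is defined and*
$$
|r_\ell-r_\ell^*|\le A\delta\gamma_\ell,\qquad \rho/4\le r_\ell\le1,\qquad c_\ell\gamma_\ell\ge1/2 .
$$

*Proof:* The first assertion holds for $\ell=1$. Suppose that it holds for all indices up to $\ell\le L$. The second assertion for these indices follows from the hypothesis. Also,
$$
\sum_{k\le\ell}\Big|\frac{r_k}{r_k^*}-1\Big|\le\frac{2A\delta\gamma_L}{\rho(1-\rho)}\le\frac12 ,
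$$
so $c_\ell\gamma_\ell=\prod_{k\le\ell}r_k/r_k^*\ge1/2$.

If $\ell<L$, divide (18) by $c_{\ell-1}c_\ell(1-\rho b_\ell r_\ell)$ to obtain
$$
|r_{\ell+1}-\phi_\ell(r_\ell)|\le4\delta\gamma_\ell(1+|r_{\ell+1}|).
$$
Since $4\delta\gamma_\ell\le1/2$, this implies $|r_{\ell+1}|\le3$. Therefore
$$
|r_{\ell+1}-r_{\ell+1}^*|\le(16+\rho^2A)\delta\gamma_\ell=A\delta\gamma_\ell\le A\delta\gamma_{\ell+1},
$$
which completes the induction. ∎

### 3) An estimator whose mean vanishes at all test points

We use the classical device for bounding the number of nodes of a cubature rule [21]. Let $K=K(P)$ and $L=2K+3$. By the definition of $K$, some polynomial $w$ of degree at most $K$ vanishes at $\theta_1,\ldots,\theta_P$ and has $\sup_\Theta|w|=1$. Put
$$
F=w^2\,(z\theta-\theta_0).
$$
This field has degree at most $L-1$, satisfies $\|F\|\le1$, and vanishes at $\theta_0,\ldots,\theta_P$. By Bernstein's inequality, $|w|\ge1/2$ on a cap of radius $1/(2K)$. The integral of $1-z^2$ over any such cap is at least $C^{-1}K^{-M-1}$. Thus (15) gives
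$$
\Phi(F)\ge C^{-1}K^{-M-1}. \tag{19}
$$

Suppose first that the hypothesis of Lemma 9 holds. The estimator $h_F$ has mean $F(\theta)$, so it belongs to $Z_\Pi$. By (3),
$$
\sup\|F_\ell\|\le\sqrt{N_\ell},\qquad |F_{\ell,\pm}(\theta_0)|\le\sqrt{N_{\ell\pm1}}.
$$
Lemma 9 and (13) then yield
$$
\|h_F\|_0\le CL^C\gamma_L,\qquad |\Phi_c(F)-\Phi(F)|\le CL^C\delta\gamma_L .
$$
By (17), $|\Phi_c(F)|\le\delta\|h_F\|_0$. Hence $\Phi(F)\le CL^C\delta\gamma_L$, and (19) gives
$$
\delta\gamma_L\ge C^{-1}L^{-C}.
$$
If the hypothesis of Lemma 9 fails, this last inequality holds directly.

Finally, $\gamma_L\le e^{t(2K+3)}$ and $K\le P$, so $\varepsilon^2\ge C^{-1}P^{-C}e^{-4tK}$. The constants do not depend on $\Pi$, which proves (7). ∎

## Appendix C: Proofs of Theorem 3 and Corollary 4

### 1) Proof of Theorem 3

A model with the stated sufficient statistic has the same likelihood ratios, in law, as the model of Section IV. Hence $g=\rho u$, and $B_\infty=m$ by Theorem 6. The proof of Theorem 6 in Appendix E does not use the present appendix.

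Conversely, suppose that $B_\infty=m$. By (2), every bounded uniformly C-unbiased $h$ satisfies
$$
\mathrm E_\theta[(g-\theta)^Th]=0\quad\text{for all }\theta. \tag{20}
$$
Steps 1 and 2 of Appendix B use only such estimators, so they apply with $\varepsilon=\delta=0$. They give $g=\rho u$ and $c_\ell=1/\gamma_\ell$ for all $\ell$. Polynomial moments determine a law on $\Theta$, so $u$ has density $f_t(u^T\theta)$.

It remains to prove that $u$ is sufficient. Here we use an iteration due to Bahadur [11]. Call a bounded scalar statistic $v$ *null* if $\mathrm E_\theta v=0$ for all $\theta$. Applying (20) to $v$ times a coordinate vector shows that each $g_iv$ is null as well. By induction,
$$
p(g)\,v\ \text{ is null for every polynomial }p\text{ and every null }v. \tag{21}
$$

Fix $Y\in H_\ell$, and let $S(x)$ be the posterior mean of $Y(\theta)$. A draw from the posterior has an equivariant law, so (5) gives $\mathrm E_\theta S=\kappa Y(\theta)$ for some constant $\kappa$. Thus $v=S-\kappa\gamma_\ell Y(u)$ is null. Let $\bar{\mathrm E}$ denote expectation with $\theta$ drawn from $\sigma$. Then
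$$
\bar{\mathrm E}[vS]=\int Y(\theta)\,\mathrm E_\theta v\,d\sigma=0,
$$
and $\bar{\mathrm E}[vY(u)]=0$ by (21). Therefore $\bar{\mathrm E}v^2=0$, and $S$ is a function of $u$.

Letting $Y$ run over a countable basis, we conclude that the posterior given $x$ equals the posterior given $u$. That is, $P_\theta$ has density $\bar f(x)f_t(u^T\theta)$ for almost every $\theta$. By C.2, this holds for every $\theta$, so $u$ is sufficient. ∎

Now suppose that a uniformly best estimator exists under Lehmann's original definition. Its MSE is at most $m$ everywhere, so it equals $g$. If $h$ is bounded and uniformly C-unbiased, then (1) shows that $g+sh$ is Lehmann-unbiased for all small $|s|$. Differentiating its MSE at $s=0$ gives (20), and the proof above applies. The converse holds because every Lehmann-unbiased estimator is C-unbiased.

### 2) Proof of Corollary 4

(a) The norm $\|g\|$ is a continuous function of $\|x\|$ that vanishes only at zero. It is therefore not constant, and (8) applies.

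(b) Here $g$ is a positive multiple of $x$, so attainment would force $u=x$. The density of $x$ is an entire function of $x^T\theta$, so its coefficients $c_\ell$ decay faster than any exponential. This contradicts $1/\gamma_\ell\ge e^{-t\ell}$.

(c) The product model satisfies C.1–C.3. Suppose that it attains the bound. Draw $x_1,\ldots,x_N$ independently from the single-observation marginal law. This joint law has the same null sets as the product model. Put $\psi_i=\log f(x_i;\cdot)$, regarded modulo additive constants.

By Theorem 3, $\sum_i\psi_i$ is almost surely a rotation of one fixed, bounded, nonconstant function. Replacing $x_1$ by an independent copy shows that the difference of two independent copies of $\psi_1$ is uniformly bounded. Hence so is
$$
N\psi_1=\sum_i\psi_i+\sum_i(\psi_1-\psi_i).
$$
Normalize each $\psi_i$ to have integral zero. The $\psi_i$ are then independent bounded random elements of $L^2(\sigma)$. Their common law is rotation invariant, so they have mean zero.

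The quantity $\|\sum_i\psi_i\|_{L^2}^2$ is constant. Multiplying it by $(\psi_1,\psi_2)_{L^2}$ and taking expectations gives $\mathrm E(\psi_1,\psi_2)_{L^2}^2=0$. The left side is the squared Hilbert–Schmidt norm of the covariance operator of $\psi_1$. Thus every $\psi_i$ vanishes, contradicting the fact that their sum is nonconstant. ∎

## Appendix D: Proof of Theorem 5

In this appendix, $\theta$ is a rank-one projector. The normal space at $\theta$ consists of the Hermitian matrices that commute with $\theta$, and it contains $\theta$. So C-unbiasedness means that $\mathrm E_\theta h$ commutes with $\theta$.

The posterior mean $g$ is positive definite and has trace one. By symmetry, $\mathrm E_\theta g=\alpha I+\beta\theta$ for constants $\alpha,\beta$. Since $n\alpha+\beta=1$ and $\alpha+\beta=\mathrm E\operatorname{Tr}g^2>1/n$, we have $\beta\ne0$. The estimator $g$ is C-unbiased, so (2) remains valid and $B_\infty\le m$.

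Suppose that $B_\infty=m$. Then (20) and (21) hold with the Frobenius inner product. Taking $v=p(g)$ in (21) shows that
$$
\text{every null polynomial in }g\text{ vanishes almost surely.} \tag{22}
$$

### 1) The form of $g$

Restrict all tensor products below to the antisymmetric subspace, which has basis $e_i\wedge e_j$, $i<j$. At $\theta=e_1e_1^T$, the operator $\mathrm E_\theta[g\otimes g]$ commutes with coordinate sign changes and with the permutations that fix $e_1$. It is therefore diagonal, and its diagonal entries depend only on whether $i=1$. By equivariance, there are constants $\alpha',\beta'$ such that
$$
\mathrm E_\theta[g\otimes g]=\alpha'I+\beta'(\theta\otimes I+I\otimes\theta)\quad\text{for all }\theta.
$$

Let $a=\beta'/\beta$. The mean of $(g-aI)\otimes(g-aI)$ is then $\kappa I$, with $\kappa$ independent of $\theta$. By (22), the eigenvalues $\mu_i$ of $g-aI$ almost surely satisfy $\mu_i\mu_j=\kappa$ for all $i\ne j$.

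If $\kappa\ne0$, then all $\mu_i$ are equal because $n\ge3$. This gives $g=I/n$, which is excluded. Hence $\kappa=0$, and $g-aI$ has rank at most one. Its trace $b=1-na$ is nonzero, again because $g=I/n$ is excluded. Therefore
$$
g=aI+bX,\qquad X\in\Theta,
$$
and $a>0$ because $a$ is an eigenvalue of $g$.

### 2) The contradiction

Consider the map that sends a polynomial $p$ on $\Theta$ to the function $\theta\mapsto\mathrm E_\theta p(X)$. It commutes with the group action. Since $\Theta$ is a compact symmetric space, each irreducible representation occurs at most once in $L^2(\Theta)$ [22]. The map therefore preserves the finite-dimensional space of polynomials of degree at most any given number. It is injective by (22), because $X$ is uniform under the marginal law. Hence it has an inverse $T$ on the polynomials, and $T1=1$.

Let $F(\theta)$ be a polynomial field of normal matrices. The estimator $(TF)(X)$ is bounded and uniformly C-unbiased. By (20), the polynomial $\operatorname{Tr}[(aI+bX)(TF)(X)]$ has mean $\operatorname{Tr}[\theta F(\theta)]$. It thus equals the image of $\operatorname{Tr}[\theta F(\theta)]$ under $T$. Fix $X_0\in\Theta$ and put $T_0p=(Tp)(X_0)$. Evaluating this equality at $X_0$ gives
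$$
T_0\operatorname{Tr}\big[(aI+bX_0-\theta)F(\theta)\big]=0. \tag{23}
$$

Let $q=\operatorname{Tr}(X_0\theta)$, and take $F=p(q)\theta$ for a univariate polynomial $p$. Then (23) says that $T_0$ annihilates $p(q)(a+bq-1)$. So, on polynomials in $q$, the functional $T_0$ is evaluation at $q_0=(1-a)/b$.

Next, take $F=(I-\theta)X_0(I-\theta)$. The trace in (23) is $a(1-q)+b(1-q)^2$. Since $1-q_0=-(n-1)a/b$, we obtain
$$
0=a(1-q_0)+b(1-q_0)^2=\frac{(n-1)(n-2)a^2}{b}.
$$
This is impossible for $n\ge3$ and $a>0$. ∎

## Appendix E: Proof of Theorem 6

### 1) Reduction to quadrature

Suppose that there are test points $\theta_p$ and tangent vectors $v_p\perp\theta_p$ such that the rule $Q(F)=\sum_{p=1}^Pv_p^TF(\theta_p)$ has two properties, for some $L\ge1$:

- $Q(F)=\Phi(F)$ whenever $F$ has degree at most $L$;
- $|Q(F)|\le C\ell\sup\|F\|$ whenever $F$ has degree at most $\ell$, for each $\ell>L$.

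Let $h\in Z_\Pi$, and let $h=\sum_\ell h_\ell$ be its harmonic expansion. The norm $\|\cdot\|_0$ is equivalent to the norm of $L^2(\sigma)$, because $f_t$ is continuous and positive. By (3) and (6), the series $\mathrm E_\theta h=\sum_\ell h_\ell(\theta)/\gamma_\ell$ converges uniformly.

C-unbiasedness at the test points gives $\sum_\ell Q(h_\ell)/\gamma_\ell=0$, while (13) gives $\langle g-\theta_0,h\rangle=\sum_\ell\Phi(h_\ell)/\gamma_\ell$. Subtracting, and using (3), (6), and (14), we find
$$
|\langle g-\theta_0,h\rangle|\le\sum_{\ell>L}\frac{|\Phi(h_\ell)-Q(h_\ell)|}{\gamma_\ell}\le CL^Ce^{-tL}\|h\|_0 .
$$
By (2),
$$
m-B(\Pi)\le CL^Ce^{-2tL}. \tag{24}
$$

### 2) A rule in any dimension

We use the norming-set construction of cubature rules [23]. Choose at most $CL^{M-1}$ test points such that every point of $\Theta$ is within geodesic distance $1/(2L+4)$ of one of them. If $F$ has degree at most $L$, Bernstein's inequality gives
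$$
\sup\|F_{\tan}\|\le2\max_p\|F_{\tan}(\theta_p)\|.
$$
By (14), $\Phi(F)$ is therefore a linear functional of the tuple $(F_{\tan}(\theta_p))_p$, with norm at most $CL$ in the maximum norm. The Hahn–Banach theorem supplies tangent vectors $v_p$ that represent it and satisfy $\sum_p\|v_p\|\le CL$. Both required properties follow.

For large $P$, we can take $L\ge P^{1/(M-1)}/C$ in (24). This proves the assertion for $M\ge3$, since small $P$ are covered by increasing $C$.

### 3) A Gauss rule on the circle

Parameterize the circle by angle as $\theta(\omega)$, with $\theta(0)=\theta_0$. Then $z=\cos\omega$ and $z\theta-\theta_0=\sin\omega\,\theta'(\omega)$. For a polynomial field $F$, write $F_{\tan}=\psi(\omega)\theta'(\omega)$, and define a polynomial $q_F$ by
$$
q_F(\cos\omega)=\frac{\psi(\omega)-\psi(-\omega)}{2\sin\omega}.
$$
The trigonometric degree of $\psi$ is at most $\deg F+1$, so $\deg q_F\le\deg F$.

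The functional $\Phi$ depends only on $F_{\tan}$ and is invariant under the reflection that fixes $\theta_0$. Hence $\Phi(F)=\Lambda(q_F)$, where
$$
\Lambda(q)=\Phi\big(q(z)(z\theta-\theta_0)\big).
$$
By (15), $\Lambda$ is strictly positive on nonzero polynomials that are nonnegative on $[-1,1]$. For $J=\lfloor P/2\rfloor\ge1$, it therefore has a Gauss quadrature rule [18]. This rule has nodes $\cos\omega_1,\ldots,\cos\omega_J\in(-1,1)$ and positive weights $w_j$ with sum $\Lambda(1)$, and it is exact up to degree $2J-1$.

Take the test points $\theta(\pm\omega_j)$ and set $Q(F)=\sum_jw_jq_F(\cos\omega_j)$. The first required property holds with $L=2J-1\ge P-2$. The odd part of $\psi$ vanishes at $0$ and $\pi$, so Bernstein's inequality gives
$$
\sup_{[-1,1]}|q_F|\le\frac\pi2(\deg F+1)\sup\|F\|.
$$
This is the second property. Now (24) gives $m-B_P\le CP^Ce^{-2tP}$ for $P\ge2$, and $P=1$ is covered by increasing $C$. ∎
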